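# Solving Cross-Nested and Other Extended Logit Traffic Equilibria over All Efficient Paths without Path Enumeration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic user equilibrium (SUE) models that account for path overlap, such as the cross-nested logit (CNL) model, are normally solved on an enumerated working path set. This paper shows that enumeration is unnecessary when each origin-destination pair uses all paths of a fixed acyclic subnetwork, such as Dial's efficient paths. A deterministic loading with $O((1/\mu+\log(1/\varepsilon))\log 2R)$ passes over the links reproduces every CNL path probability within relative error $\varepsilon$. Here $\mu$ is the nesting coefficient and $R$ is the ratio of the longest to the shortest path length. For monotone link costs, congestion does not amplify the total flow error. For separable polynomial costs with nonnegative coefficients, the equilibrium is computed in time polynomial in the input length, $1/\mu$ and $\log(1/\varepsilon)$. For fixed $\mu<1$, the loading uses the optimal order of memory among Markovian schemes, and an exact scheme can need exponentially many states. Polynomial solvability extends to path-size logit, to C-logit with overlap exponent one, and to paired combinatorial logit with polynomially bounded length ratios. In contrast, high-precision loading is #P-hard for C-logit with overlap exponent two, for paired combinatorial logit with unrestricted lengths, and for probit.

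**Keywords:** transportation; stochastic user equilibrium; cross-nested logit; link-based traffic assignment algorithm; computational complexity

## 1. Introduction

The stochastic user equilibrium (SUE) principle of Daganzo and Sheffi (1977) combines congestion with a probabilistic path choice model. With the multinomial logit (MNL) model, demand can be loaded onto exponentially many paths without listing them (Dial, 1971; Bell, 1995). However, the MNL model ignores path overlap. Four extended logit models are widely used to correct this: C-logit (Cascetta et al., 1996), cross-nested logit (CNL; Vovsha and Bekhor, 1998), paired combinatorial logit (PCL; Prashker and Bekhor, 1999) and path-size logit (PSL; Ben-Akiva and Bierlaire, 1999). Their path weights do not factor over links, so their equilibria are computed on working path sets (Bekhor et al., 2008; Zhou et al., 2012; Chen et al., 2014).

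Du et al. (2021) reduced the number of iterations of such algorithms with the Barzilai-Borwein step size. Their results also show what a step size cannot change. On the Winnipeg network, an iteration took 5.9 seconds for the CNL model and 0.14 seconds for the MNL model, and their link-based variant is given only for the MNL model. Their Chicago Sketch working set contains 836,346 paths. On the same network, Nagae (2026) counts $2.7\times10^9$ paths that satisfy fairly tight detour bounds. The remaining difficulty thus lies in the loading step and the path set.

Earlier attempts to avoid path storage are of three types.

The first type changes the choice model so that it becomes link-additive or Markovian (Russo and Vitetta, 2003; Papola and Marzano, 2013; Mai, 2016; Oyama et al., 2022; Yao and Zhang, 2026). The resulting probabilities differ from those of the four models above.

The second type uses simulation. Vovsha and Bekhor (1998) accompanied the CNL model with an enumeration-free loading procedure, which to our knowledge concerns the limit of maximal nesting and has no error bound for a general nesting coefficient. Lai and Bierlaire (2015) estimate the CNL model from sampled paths.

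The third type visits every path but discards it immediately (Nagae, 2026), which saves memory but still takes time proportional to the number of paths. One could also expand each node by the accumulated length, but the number of states then grows with the numerical resolution of the lengths. We know of no earlier polynomial-time method that solves any of the four models to high precision on an exponentially large path set.

This paper provides such a method. First, the CNL loading is reduced to a logarithmic number of Dial passes, with a relative error bound for every path (Proposition 3). Second, the accuracy carries over to the equilibrium, which can be computed in polynomial time (Propositions 4–6). Third, lower bounds show that no compact exact Markovian scheme exists and that the proposed scheme has the optimal order of memory (Propositions 7 and 8). Fourth, the other standard models are classified as in Table 1.

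**TABLE 1** Computing equilibrium link flows within $\varepsilon$, for all paths of fixed acyclic subnetworks and separable polynomial costs with nonnegative coefficients. "Polynomial" refers to the input length and $\log(1/\varepsilon)$, and $\rho$ is the ratio of the longest path length to the shortest link length.

| Model | Complexity | Propositions |
|---|---|---|
| CNL | polynomial, also in $1/\mu$ | 3, 6 |
| PSL; C-logit with $\gamma=1$ | polynomial | 9 |
| PCL | polynomial, also in $\rho$ | 10 |
| PCL with unrestricted $\rho$ | #P-hard | 11 |
| C-logit with $\gamma=2$; probit | #P-hard | 11 |

Section 2 reviews two tools, and Section 3 introduces the models. Section 4 develops and analyzes the algorithm. Section 5 gives the lower bounds, Section 6 treats the other models, and Section 7 concludes.

## 2. Review of Dial's Loading and Exponential Sums

Let $A$ be the link set. Each origin-destination (O-D) pair $(r,s)$ has demand $q_{rs}>0$, and $Q=\sum q_{rs}$.

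**Assumption 1.** *Each O-D pair has a fixed acyclic subnetwork, and its path set consists of all $r$–$s$ paths of that subnetwork.*

This assumption holds throughout. The network itself may contain cycles, and the subnetworks may differ between pairs. The standard example is the set of efficient paths with respect to fixed reference costs (Dial, 1971; Leurent, 1997). When one pair is discussed, we omit $rs$ and discard links that lie on no path.

Link $a$ has length $L_a>0$. Path $k$ has length $L_k$, and $L_{kl}$ is the length shared by paths $k$ and $l$. The extreme path lengths $L_{\min}$ and $L_{\max}$ are computable in linear time, and $R=L_{\max}/L_{\min}$.

### 2.1. Dial's pass

For link weights $w_a$, write $w(k)=\prod_{a\in k}w_a$. Starting from $F_r=B_s=1$, compute in topological order and its reverse

$$F_v=\sum_{a=(u,v)}F_uw_a,\qquad B_u=\sum_{a=(u,v)}w_aB_v. \tag{1}$$

Then, for $a=(u,v)$,

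$$\sum_{k\ni a}w(k)=F_uw_aB_v. \tag{2}$$

For a link attribute $g_a$, write $g(k)=\sum_{a\in k}g_a$. Replace $w_a$ by $w_ae^{zg_a}$ and differentiate at $z=0$. With $F'_r=B'_s=0$, this gives

$$F'_v=\sum_{a=(u,v)}(F'_u+g_aF_u)w_a,\qquad B'_u=\sum_{a=(u,v)}w_a(B'_v+g_aB_v), \tag{3}$$

$$\sum_{k\ni a}g(k)w(k)=w_a\left(F'_uB_v+g_aF_uB_v+F_uB'_v\right). \tag{4}$$

This device is known as the expectation semiring (Eisner, 2002). We call either (1)–(2) or (3)–(4) a *pass*. A pass takes $O(|A|)$ operations.

### 2.2. Exponential sums

Let $\nu\ge1$. A function $\varphi(L)=\sum_{j=1}^N\omega_je^{-\lambda_jL}$ with all $\omega_j>0$ is called *$\delta$-accurate* if

$$e^{-\delta}\le L^\nu\varphi(L)\le1\qquad\text{for all }L\in[L_{\min},L_{\max}]. \tag{5}$$

Such approximations are classical (Braess and Hackbusch, 2005; Beylkin and Monzón, 2010). The construction below uses Gaussian quadrature on dyadic intervals, as in Jiang et al. (2017). We include a proof because we need relative errors and the dependence on $\nu$.

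**Proposition 1.** *For $0<\delta\le1$, there is a $\delta$-accurate sum with*

$$N=\lceil3\nu+5+\log_2(1/\delta)\rceil\,(1+\lceil\log_2R\rceil).$$

**Proof.** We have $L^{-\nu}=\int_0^\infty e^{-\lambda L}\,dM$, where $dM=\lambda^{\nu-1}d\lambda/\Gamma(\nu)$. Let $n$ be the first factor of $N$, let $J=\lceil\log_2R\rceil$, and put $a_i=2^in/L_{\max}$. Apply the $n$-point Gaussian rule for $M$ on each of $[0,a_0],[a_0,a_1],\dots,[a_{J-1},a_J]$, and discard the rest of the integral. The weights are positive.

On $[a,b]$, the Gaussian error for a function $f$ is $f^{(2n)}(\xi)\int_a^b p_n^2\,dM/(2n)!$ for some $\xi\in[a,b]$. Here $p_n$ minimizes the integral among monic polynomials of degree $n$. The monic Chebyshev polynomial is bounded by $2((b-a)/4)^n$. Hence the error for $e^{-\lambda L}$, multiplied by $L^\nu$, lies between zero and

$$4\cdot16^{-n}\,\frac{((b-a)L)^{2n}}{(2n)!}\,e^{-aL}\,\frac{(bL)^\nu}{\Gamma(\nu+1)}. \tag{6}$$

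We use $z^p/\Gamma(p+1)\le c^pe^{z/c}$ for $z,p\ge0$ and $c>0$. This follows from $\Gamma(p+1)\ge y^pe^{-y}$ at $y=z/c$.

On $[a,2a]$, put $z=aL$. Then $z^{2n}/(2n)!\le4^ne^{z/2}$ and $(2z)^\nu/\Gamma(\nu+1)\le2z\,8^{\nu-1}e^{z/4}$. Thus (6) is at most $8^\nu4^{-n}ze^{-z/4}$. Since $ze^{-z/4}\le2\int_{z/2}^ze^{-y/4}dy$, these intervals contribute at most $8\cdot8^\nu4^{-n}$ in total.

On $[0,a_0]$, we have $a_0L\le n$. There (6) is at most $4\cdot4^{-n}e^{n/2}\,8^\nu e^{n/8}\le4\cdot8^\nu2^{-n}$.

Finally, $a_JL\ge n$, so the discarded part contributes at most

$$\int_n^\infty \frac{y^{\nu-1}e^{-y}}{\Gamma(\nu)}\,dy\le8^\nu e^{-7n/8}\le8^\nu2^{-n}.$$

Altogether, $0\le1-L^\nu\varphi(L)\le13\cdot8^\nu2^{-n}\le\delta/2\le1-e^{-\delta}$. ∎

**Remark 1:** Fewer terms suffice when $R$ is small. Let $x_j,p_j$ be the nodes and weights of the $N$-point Gaussian rule for the density $x^{\nu-1}e^{-x}/\Gamma(\nu)$. Let $L_0$ be the harmonic mean of $L_{\min}$ and $L_{\max}$, and take $\varphi(L)=L_0^{-\nu}\sum_jp_je^{-x_j(L/L_0-1)}$. The generating function of the Laguerre polynomials $\mathcal L_i^{(\nu-1)}$ and the exactness of the rule give

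$$L^\nu\varphi(L)=1+\sum_{i\ge2N}\Big(1-\frac{L_0}{L}\Big)^i\sum_jp_j\mathcal L_i^{(\nu-1)}(x_j).$$

We have $|\mathcal L_i^{(\nu-1)}(x)|\le\binom{i+\nu-1}{i}e^{x/2}$ for $x\ge0$ (Abramowitz and Stegun, 1964, 22.14.13). The sign of the Gaussian error gives $\sum_jp_je^{x_j/2}\le2^\nu$. Therefore

$$|L^\nu\varphi(L)-1|\le2^\nu\sum_{i\ge2N}\binom{i+\nu-1}{i}\Big(\frac{R-1}{R+1}\Big)^i.$$

For $\nu=2$, $R\le2$ and $N=14$, the bound is at most $177\cdot3^{-28}<10^{-11}$. After rescaling, 14 terms are thus $10^{-10}$-accurate.

## 3. Extended Logit-based SUE Models

### 3.1. Four path choice models

Let $\tau$ be the vector of link costs, $c_k=\sum_{a\in k}\tau_a$ the cost of path $k$, and $\theta>0$ the dispersion parameter. All four models have nests $m$, nesting coefficients $\mu_m\in(0,1]$ and inclusion coefficients $\alpha_{mk}\ge0$. Put

$$W_m=\sum_k(\alpha_{mk}e^{-\theta c_k})^{1/\mu_m},\qquad G(\tau)=\sum_mW_m^{\mu_m}.$$

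The choice distribution is

$$P^\tau(m)=\frac{W_m^{\mu_m}}{G(\tau)},\qquad P^\tau(k|m)=\frac{(\alpha_{mk}e^{-\theta c_k})^{1/\mu_m}}{W_m},\qquad P_k=\sum_mP^\tau(m)P^\tau(k|m). \tag{7}$$

The models differ as follows, where $\beta>0$ is a fixed rational number.

- **CNL.** The nests are the links, $\mu_m=\mu$, and $\alpha_{mk}=L_m/L_k$ for $m\in k$. This is the model solved by Du et al. (2021).
- **PCL.** The nests are the pairs $m=\{k,l\}$ of distinct paths, and $\mu_m=\alpha_{mk}=\alpha_{ml}=1-L_{kl}/\sqrt{L_kL_l}$. An O-D pair with only one path is treated as in the MNL model.
- **PSL.** There is one nest, with $\mu_m=1$ and $\alpha_k=\big(\sum_{a\in k}L_a/(n_aL_k)\big)^\beta$. Here $n_a$ is the number of paths through $a$.
- **C-logit.** There is one nest, with $\mu_m=1$ and $\alpha_k=C_k^{-\beta}$, where $C_k=\sum_l(L_{kl}/\sqrt{L_kL_l})^\gamma$.

Unlisted inclusion coefficients are zero. In general, $\mu$ denotes the smallest nesting coefficient over all nests and O-D pairs.

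The *loading* $Y(\tau)$ is the link flow vector generated by the path flows $q_{rs}P_k$. For a continuous link cost map $t$, an SUE is a solution of $x=Y(t(x))$. One exists by Brouwer's theorem.

### 3.2. An entropy identity

Let $P$ be a distribution on the pairs $(m,k)$ with $\alpha_{mk}>0$. Write $c\cdot P=\sum P(m,k)c_k$ and

$$E(P)=\sum_{m,k}P(m,k)\big[\ln P(m)+\mu_m\ln P(k|m)-\ln\alpha_{mk}\big].$$

Up to normalization, this is the entropy term of Prashker and Bekhor (1999).

**Proposition 2.** *For every $P$ and $\tau$,*

$$E(P)+\theta c\cdot P+\ln G(\tau)\ \ge\ \frac\mu2\|P-P^\tau\|_1^2, \tag{8}$$

*and the left side vanishes at $P=P^\tau$.*

**Proof.** By (7), $\ln P^\tau(m)+\mu_m\ln P^\tau(k|m)=\ln\alpha_{mk}-\theta c_k-\ln G$. The left side of (8) therefore equals

$$\sum_mP(m)\ln\frac{P(m)}{P^\tau(m)}+\sum_m\mu_mP(m)\sum_kP(k|m)\ln\frac{P(k|m)}{P^\tau(k|m)}.$$

By the chain rule, this is at least $\mu$ times the Kullback-Leibler divergence of $P$ from $P^\tau$. Pinsker's inequality gives (8). ∎

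In particular, $\ln G(\tau)=\max_P\{-\theta c\cdot P-E(P)\}$ is convex in $\tau$.

## 4. A Link-based Traffic Assignment Algorithm for the CNL SUE Model

### 4.1. Implementation

Put $\nu=1/\mu$. Substituting the CNL coefficients into (7) gives

$$U_a=\sum_{k\ni a}L_k^{-\nu}e^{-\nu\theta c_k},\qquad G=\sum_aL_aU_a^\mu,\qquad g_a=\frac{L_aU_a^{\mu-1}}{G},\qquad P_k=g(k)\,L_k^{-\nu}e^{-\nu\theta c_k}. \tag{9}$$

Thus the whole nest structure enters $P_k$ through the single additive attribute $g(k)$, which Eq. (4) handles. The only other term that does not factor over links is $L_k^{-\nu}$. An exponential sum replaces it by terms that do.

**Algorithm. Link-based CNL loading for one O-D pair**

*Step 0: Initialization.* Choose a $\delta$-accurate sum $\varphi$ with $N$ terms. It does not depend on the costs and is computed once.

*Step 1: Nest sums.* For $j=1,\dots,N$, run pass (1) with $w_a^j=\exp(-\nu\theta\tau_a-\lambda_jL_a)$. For $a=(u,v)$, set $\hat U_a=\sum_j\omega_jF_u^jw_a^jB_v^j$.

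*Step 2: Nest weights.* Set $\hat G=\sum_aL_a\hat U_a^\mu$ and $\hat g_a=L_a\hat U_a^{\mu-1}/\hat G$.

*Step 3: Link flows.* For each $j$, run pass (3) with the attribute $\hat g$. Return

$$\hat Y_a=q\sum_j\omega_jw_a^j\left(F_u'^{\,j}B_v^j+\hat g_aF_u^jB_v^j+F_u^jB_v'^{\,j}\right).$$

The algorithm also describes all path flows compactly. In an *$S$-state Markovian scheme*, a traveler carries one of $S$ states, initially drawn at random. At each node, the next link and the next state are drawn from a distribution that depends on the traveler's history only through the current node and state. These distributions may depend arbitrarily on the network, the costs and the O-D pair. Dial's loading has $S=1$.

**Proposition 3.** *For every real cost vector $\tau$, the algorithm uses $2N$ passes and returns the link flows of a path distribution $\hat P$ satisfying*

$$e^{-\delta}\le\hat P_k/P_k\le e^\delta\ \text{ for every path }k,\qquad|\ln\hat G-\ln G|\le\delta.$$

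*The distribution $\hat P$ is generated by an explicit $2N$-state Markovian scheme. One can take $N=O((1/\mu+\log(1/\delta))\log2R)$.*

**Proof.** Since $\sum_j\omega_jw^j(k)=\varphi(L_k)e^{-\nu\theta c_k}$, Eqs. (2) and (4) show that the algorithm evaluates (9) with $L_k^{-\nu}$ replaced by $\varphi(L_k)$. Hence it loads exactly the model (7) with

$$\hat\alpha_{mk}=L_m\varphi(L_k)^\mu\quad(m\in k),\qquad\hat P_k=\hat g(k)\sum_j\omega_jw^j(k). \tag{10}$$

By (5), $\hat U_a/U_a\in[e^{-\delta},1]$. It follows that $\hat G/G\in[e^{-\mu\delta},1]$ and $\hat g_a/g_a\in[1,e^\delta]$. Applying (5) once more bounds $\hat P_k/P_k$.

For the scheme, use states $(j,0)$ and $(j,1)$. Start in $(j,0)$ with probability $\omega_jB_r'^{\,j}$. These probabilities sum to $\sum_k\hat P_k=1$. At node $u$, take link $a=(u,v)$ with the following probabilities, where the superscript $j$ is omitted:

$$(j,0)\to(j,0):\ \frac{w_aB'_v}{B'_u},\qquad(j,0)\to(j,1):\ \frac{w_a\hat g_aB_v}{B'_u},\qquad(j,1)\to(j,1):\ \frac{w_aB_v}{B_u}.$$

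They are normalized by (1) and (3). Since $B'_s=0$, each traveler switches exactly once. The probability of index $j$, path $k$ and a switch on link $m$ telescopes to $\omega_j\hat g_mw^j(k)$. Summing over $j$ and $m\in k$ gives (10). The bound on $N$ is Proposition 1. ∎

For example, consider a corner-to-corner trip across a grid of $30\times30$ blocks, with links directed toward the destination and link lengths within a factor of two. There are 1,860 links and more than $10^{17}$ paths. For $\mu=0.5$, the value used by Du et al. (2021), Remark 1 shows that 28 passes give $\delta=10^{-10}$.

**Remark 2:** The algorithm is also polynomial in the bit model. Once the weights $w_a^j$ are formed, it only adds, multiplies, divides and takes powers of positive numbers. Floating-point numbers with polynomially long mantissas and exponents therefore suffice. Up to scaling, Proposition 1 needs just two Gaussian rules, on $[0,1]$ and $[1,2]$. Their moments are explicit and their moment matrices have condition number $2^{O(n)}$, so the method of Golub and Welsch (1969) needs polynomial precision.

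### 4.2. Convergence results

A loading error could in principle be magnified by congestion. This does not happen, because (10) is itself a model of the form (7).

**Proposition 4.** *Let $t$ be continuous and monotone, that is, $(t(x)-t(x'))\cdot(x-x')\ge0$ for all $x,x'$. Then every model (7) has unique SUE path flows. The CNL equilibrium $f^*$ and the equilibrium $\hat f$ of model (10) satisfy*

$$\sum_{rs}\sum_k|\hat f_k^{rs}-f_k^{*rs}|\le\delta Q/2.$$

**Proof.** Write $\hat\alpha_{mk}=\alpha_{mk}e^{\xi_k}$, where $\xi_k\in[-\mu\delta,0]$ by (5). For one O-D pair, let $P^*,\hat P$ be the two equilibrium distributions on pairs $(m,k)$, let $c^*,\hat c$ be their costs, and put $d=\|\hat P-P^*\|_1$.

Apply (8) to $\hat P$ in the original model and to $P^*$ in model (10). Eliminate $\ln G$ and $\ln\hat G$ by the equality case, and add. This gives

$$\mu d^2\le\xi\cdot(\hat P-P^*)-\theta(\hat c-c^*)\cdot(\hat P-P^*).$$

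The first term on the right is at most $\mu\delta d/2$. Multiply by $q_{rs}$ and sum over the O-D pairs. The second term becomes $-\theta(t(\hat x)-t(x^*))\cdot(\hat x-x^*)\le0$. By the Cauchy-Schwarz inequality,

$$\Big(\sum q_{rs}d_{rs}\Big)^2\le Q\sum q_{rs}d_{rs}^2\le\frac{\delta Q}2\sum q_{rs}d_{rs}.$$

Summing out the nests cannot increase the distance, so the bound follows. The same argument with $\xi=0$ proves uniqueness. ∎

This bound does not depend on $\theta$, the network or the steepness of the costs. It also covers asymmetric link interactions.

The loading $\hat Y$, summed over the O-D pairs, can be inserted into the link-based iteration of Du et al. (2021, Section 6.1):

$$x^0=\hat Y(t(0)),\qquad x^{n+1}=x^n+\sigma\big(\hat Y(t(x^n))-x^n\big). \tag{11}$$

For a constant step size, the standard argument for generalized conditional gradient methods (see, e.g., Ghadimi, 2019) gives a global guarantee.

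**Proposition 5.** *Let each $t_a$ depend only on $x_a$ and be nondecreasing and $\Lambda_a$-Lipschitz on $[0,Q]$. Let $\Lambda$ be the maximum of $\sum_{a\in k}\Lambda_a$ over all paths, and put $\kappa=\theta Q\Lambda/\mu$. With $\sigma=1/(1+\kappa)$, the iterates (11) and the CNL equilibrium $x^*$ satisfy*

$$\|x^n-x^*\|_\infty\le Q\left(\delta/2+\sqrt\kappa\,(1-\sigma)^{n/2}\right).$$

**Proof.** For the analysis only, lift (11) to flows $f=(q_{rs}P_{rs}(m,k))$. Let $T(f)=\sum_a\int_0^{x_a}t_a$, let $\mathcal E(f)=\theta^{-1}\sum q_{rs}E(P_{rs})$ with the coefficients (10), and put $z=T+\mathcal E$.

The convex function $T$ exceeds its linearization by at most $\frac12\sum_a\Lambda_a(\Delta x_a)^2\le\frac\Lambda2\|\Delta f\|_1^2$. Up to a linear term,

$$E(P)=(1-\mu)\sum_mP(m)\ln P(m)+\mu\sum_{m,k}P(m,k)\ln P(m,k).$$

Hence $\mathcal E$ is strongly convex in $\|\cdot\|_1$ with modulus $\mu/(\theta Q)$.

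By Proposition 2, the loading $y$ at the costs $c$ of $f$ minimizes $c\cdot y+\mathcal E(y)$. Moreover,

$$z(f+\sigma(y-f))\le z(f)+\sigma\big[c\cdot(y-f)+\mathcal E(y)-\mathcal E(f)\big]+\frac\sigma2\Big(\sigma\Lambda-\frac{(1-\sigma)\mu}{\theta Q}\Big)\|y-f\|_1^2.$$

The last term is zero. The square bracket does not decrease when $y$ is replaced by $\hat f$, and is then at most $z(\hat f)-z(f)$ by convexity of $T$. So $z(f^n)-z(\hat f)$ contracts by the factor $1-\sigma$.

Linearizing $T$ at zero gives $z(f^0)-z(\hat f)\le\Lambda Q^2/2$. Linearizing at $\hat f$ and using (8) gives $z(f)-z(\hat f)\ge\mu\|f-\hat f\|_1^2/(2\theta Q)$. Thus $\|f^n-\hat f\|_1^2\le\kappa Q^2(1-\sigma)^n$. Now apply Proposition 4. ∎

The next result removes the polynomial dependence on $\kappa$.

**Assumption 2.** *The data are rational. Each $t_a$ is a polynomial in $x_a$, given by its list of nonnegative coefficients.*

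This includes the Bureau of Public Roads functions with integer exponents.

**Proposition 6.** *Suppose that Assumption 2 holds, and let $0<\varepsilon<1$.*

*(i) For any model (7), the SUE link flows can be computed deterministically within $\varepsilon$ from polynomially many evaluations of $\ln G$ and $Y$, each to polynomially many digits, and polynomial additional work. The polynomials are in the input length, $\log(1/\mu)$ and $\log(1/\varepsilon)$.*

*(ii) For the CNL model, the total time is polynomial in the input length, $1/\mu$ and $\log(1/\varepsilon)$. Within such a bound, one also obtains Markovian schemes that give every equilibrium path flow within a factor $e^{\pm\varepsilon}$.*

**Proof.** Consider the convex function on $\mathbb R^A$

$$\Psi(\tau)=\sum_a\max_{0\le x\le Q}\Big(\tau_ax-\int_0^xt_a\Big)+\frac1\theta\sum_{rs}q_{rs}\ln G_{rs}(\tau).$$

The maxima can be evaluated by bisection. At $\tau^*=t(x^*)$, they are attained at $x_a^*$. Let $f^\tau$ denote the path flows loaded at $\tau$. Proposition 2 and the Cauchy-Schwarz inequality give

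$$\Psi(\tau)-\Psi(\tau^*)\ge x^*\cdot(\tau-\tau^*)+\frac1\theta\sum_{rs}q_{rs}\ln\frac{G_{rs}(\tau)}{G_{rs}(\tau^*)}\ge\frac{\mu}{2\theta Q}\|f^*-f^\tau\|_1^2.$$

We use the following result (Grötschel et al., 1988, Theorem 4.3.13). Suppose that a convex function on $\mathbb R^A$ can be evaluated to any requested precision. Given a rational box and $\eta>0$, the ellipsoid method finds, in oracle-polynomial time, a point whose value is at most $\eta$ above the value at every point lying $\eta$-deep in the box.

Apply this to $\prod_a[-1,t_a(Q)+1]$ with $\eta=\min\{1,\mu\varepsilon^2/(8\theta Q)\}$. The resulting $\tau$ has $\|f^*-f^\tau\|_1\le\varepsilon/2$. One loading at $\tau$ proves (i).

The first claim of (ii) follows from Proposition 3 and Remark 2. For the second, note from (7) that changing every path cost by at most $\zeta$ changes each $\ln P_k$ by at most $2\theta\zeta/\mu$. The Lipschitz constants of the $t_a$ have polynomial bit length. So (i) yields $x\in[0,Q]^A$ whose path costs are within $\mu\varepsilon/(4\theta)$ of the equilibrium costs. Apply Proposition 3 at $t(x)$ with $\delta=\varepsilon/2$. ∎

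## 5. Lower Bounds for Markovian Loading

Fix $0<\mu<1$ and $\theta>0$. Suppose that every path passes through a node $v$, and arrange the path probabilities in a matrix indexed by the parts before and after $v$. In an $S$-state scheme, these two parts are independent given the state at $v$. The matrix therefore has rank at most $S$.

This rank argument comes from the theory of stochastic automata (Carlyle and Paz, 1971). The rate in Proposition 8 is familiar from low-rank approximation of Cauchy matrices (Beckermann and Townsend, 2017). The additional work here is to control the factor $g(k)$ in (9).

The networks below are series of stages of parallel links. Adding a constant to all costs of a stage changes no probability, so the costs can be made positive.

**Proposition 7.** *For every integer $b\ge1$, there are a network with $4b+1$ links and $R<2$, and link costs, for which every Markovian scheme that reproduces the CNL probabilities exactly has $S\ge2^b-1$.*

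**Proof.** Take a link of length 1 followed by two halves with $b$ stages each. In both halves, stage $i$ has two links, of lengths $2^{-i-1}$ and $2^{-i}$. Then $R<2$. With $h=2^{-b-1}$, the path lengths are $L_{\min}+(p+q)h$, where $p,q\in\{0,\dots,2^b-1\}$ index the choices in the two halves.

Encode paths by sign vectors $k\in\{\pm1\}^{2b}$. The function $z\mapsto\ln\sum_kL_k^{-\nu}e^{z\cdot k}$ is coercive, so it has a minimizer. Choose costs with $-\nu\theta c_k=z\cdot k$ at that minimizer. The vanishing gradient says that the two links of each stage have equal $U_a$. This common value is half the value of $U$ on the first link.

By (9), $g(k)$ is then proportional to $1+2^{1-\mu}(L_k-1)$, and hence to $L_k-d$ with $d=1-2^{\mu-1}>0$. Up to positive row and column scalings, the probability matrix has entries

$$\frac{L_k-d}{L_k^\nu}=\int_0^\infty X^{p+q}\,e^{-\lambda L_{\min}}\frac{\lambda^{\nu-2}(\nu-1-d\lambda)}{\Gamma(\nu)}\,\mathrm d\lambda,\qquad X=e^{-\lambda h}.$$

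The weight multiplying $X^{p+q}$ has the sign of $X-X_0$, where $X_0=e^{-(\nu-1)h/d}$.

Suppose that the kernel of this matrix had dimension at least two. It would contain the coefficients of a nonzero polynomial $u(X)$ of degree at most $2^b-2$. Then $u$ would be orthogonal, for this weight, to $(X-X_0)u(X)$. But that integral is strictly positive. Hence the rank is at least $2^b-1$. ∎

**Proposition 8.** *There is $\varepsilon_0(\mu)>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $R\ge2$, there are a network with path length ratio at most $R$, and link costs, for which every Markovian scheme with relative error at most $\varepsilon$ on all paths has*

$$S\ge\pi^{-2}\,\ln R\,\ln\frac1{3\varepsilon}.$$

**Proof.** Put $h=\pi^2/\ln(1/(3\varepsilon))$ and $n=1+\lfloor(\ln R)/h\rfloor$. Take two stages, each with $n$ links of lengths $\ell_p=e^{ph}$, $0\le p<n$.

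A positive matrix can be scaled by positive diagonal matrices to any positive row and column sums with equal totals (Sinkhorn, 1967). Applied to $(\ell_p+\ell_q)^{-\nu}$, this gives costs for which $U_a=L_a^{1/(1-\mu)}$ on every link. By (9), $g$ is then constant. Up to diagonal scalings, the probability matrix is

$$K_{pq}=\Big(\frac{2\sqrt{\ell_p\ell_q}}{\ell_p+\ell_q}\Big)^\nu=\chi((p-q)h),\qquad\chi(x)=\cosh^{-\nu}(x/2).$$

The Fourier transform of $\chi$ is $\tilde\chi(y)=2^\nu|\Gamma(\nu/2+iy)|^2/\Gamma(\nu)$. Put $I=\tilde\chi(0)$. Since $\nu\ge1$,

$$\frac{\tilde\chi(y)}{I}=\prod_{j\ge0}\Big(1+\frac{y^2}{(j+\nu/2)^2}\Big)^{-1}\ge\frac1{\cosh\pi y}\ge e^{-\pi|y|}.$$

For a real unit vector $u$, restricting the following integral to $|y|\le\pi/h$ gives

$$u^{\mathrm T}Ku=\frac1{2\pi}\int\tilde\chi(y)\Big|\sum_pu_pe^{iyph}\Big|^2dy\ge\frac Ih\,e^{-\pi^2/h}=\frac{3\varepsilon I}h.$$

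Choose $\varepsilon_0<1/3$ so that $h\le I$. Every row and column sum of $K$ is then at most $1+I/h\le2I/h$. An entrywise relative perturbation of size $\varepsilon$ has spectral norm at most $2\varepsilon I/h$, so it leaves $K$ nonsingular. Diagonal scalings preserve both rank and relative errors. Hence $S\ge n$. ∎

For fixed $\mu<1$, $R\ge2$ and small $\varepsilon$, Propositions 3 and 8 together show that the worst-case number of states is $\Theta(\log R\,\log(1/\varepsilon))$.

## 6. Extensions

### 6.1. Path-size logit and C-logit models

**Proposition 9.** *Fix rational exponents $p_1,\dots,p_d$. Let $h_1,\dots,h_d$ be positive link attributes, and put $R_i=\max_kh_i(k)/\min_kh_i(k)$. The sums*

$$\sum_{k\ni a}e^{-\theta c_k}\prod_{i=1}^dh_i(k)^{p_i},\qquad a\in A, \tag{12}$$

*can be computed within relative error $\varepsilon\in(0,1)$ by $O\big(\prod_i(\log(2/\varepsilon)\log2R_i)\big)$ passes of $O(|A|)$ operations each. Consequently, under Assumption 2, the SUE link flows of the PSL model and of the C-logit model with $\gamma=1$ are computable within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

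**Proof.** Write $p_i=e_i-\nu_i$ with an integer $e_i\ge0$ and $\nu_i\ge1$. Replace each $h_i(k)^{-\nu_i}$ by an $(\varepsilon/d)$-accurate sum and expand the product. This leaves the stated number of sums of the form $\sum_{k\ni a}w(k)\prod_ih_i(k)^{e_i}$, with positive coefficients.

To compute one of them, run (1)–(2) with the formal link weights $w_a\exp(\sum_iz_ih_{i,a})$, truncated at degree $e_i$ in $z_i$. The required sum is $\prod_ie_i!$ times the coefficient of $\prod_iz_i^{e_i}$. The total over all paths is the sum over the links leaving $r$.

For the PSL model, one pass with unit weights gives the counts $n_a$. Then $\alpha_k=h(k)^\beta L_k^{-\beta}$ with $h_a=L_a/n_a$.

For the C-logit model with $\gamma=1$, exchanging the sums gives

$$C_k=L_k^{-1/2}h(k),\qquad h_a=L_a\sum_{l\ni a}L_l^{-1/2}.$$

A first application of (12), with zero costs, computes the $h_a$ to small relative error. A second application loads $\alpha_k=h(k)^{-\beta}L_k^{\beta/2}$.

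In both models, every $\log R_i$ is polynomial in the input length. Remark 2 and Proposition 6(i) now apply. ∎

Taking the positive link costs themselves as an attribute also gives an enumeration-free loading for the weibit model $P_k\propto c_k^{-\beta}$ with additive costs. That model is not of the form (7), and we make no claim about its equilibrium.

### 6.2. Paired combinatorial logit model

The PCL model can have exponentially many nests, each with its own nesting coefficient. It can nevertheless be loaded by moving two travelers through the network together. Let $\rho=L_{\max}/\min_aL_a$, maximized over the O-D pairs.

**Proposition 10.** *For the PCL model and any rational $\tau$, the value $\ln G$ and all link-use probabilities can be computed within $\varepsilon\in(0,1)$ in time polynomial in the input length, $\rho$ and $\log(1/\varepsilon)$. Under Assumption 2, so can the SUE link flows.*

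**Proof.** *Step 1: Reduction to a sum over pairs.* Scale lengths so that $L_{\min}=1$. Replace the link costs by their reduced costs with respect to shortest distances from $r$. This shifts $\ln G$ by a known amount and changes no probability. The link costs are now nonnegative, and the numbers $y_k=e^{-\theta c_k}$ have maximum 1.

Of two distinct paths, each has a link that the other lacks. Hence $\mu_{kl}=1-L_{kl}/\sqrt{L_kL_l}$ lies in $[1/\rho,1]$. By (7),

$$GP_k=\sum_{l\ne k}\psi(y_k,y_l,\mu_{kl}),\qquad\psi(y,y',u)=uy\big(1+(y'/y)^{1/u}\big)^{u-1}.$$

A nest containing a cheapest path shows that $G\ge1/\rho$. There are at most $4^{|A|}$ ordered pairs. Put $H=\lceil\ln(12\cdot4^{|A|}\rho/\varepsilon)\rceil$. It suffices to approximate each term within $3e^{-H}$, because every required sum then has error at most $\varepsilon G/4$.

*Step 2: Regularization.* With $p=(1+(y'/y)^{1/u})^{-1}$, we have

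$$\partial_y\psi=p^{1-u}\big(u+(1-u)(1-p)\big),\qquad\partial_{y'}\psi=-(1-u)\,p\,(1-p)^{1-u}.$$

Both derivatives have modulus at most 1. Adding $e^{-H}$ to $y$ and $y'$ therefore changes $\psi$ by at most $2e^{-H}$.

Put $X_k=y_k^{1/H}$ and $V(X)=\ln(X^H+e^{-H})$. The modified term is

$$\mu_{kl}\exp\Big(V(X_k)+(\mu_{kl}-1)\ln\big(1+e^{(V(X_l)-V(X_k))/\mu_{kl}}\big)\Big). \tag{13}$$

*Step 3: Polynomial approximation.* Expression (13) is built from $X_k,X_l,L_k,L_l,L_{kl}$ by a fixed number of additions, multiplications and applications of the following functions:

- $x^{-1/2}$ on $[1,\rho]$, and $1/x$ on $[1/\rho,1]$;
- $V$ on $[0,1]$;
- $\ln(1+e^x)$ on $[-(H+1)\rho,(H+1)\rho]$;
- $e^x$ on $[-2(H+1)\rho,1]$.

There is a number $\Pi=O(H\rho)$ such that each interval has length at most $\Pi$, and each function is holomorphic and bounded by $\Pi$ within complex distance $1/\Pi$ of its interval.

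Only $V$ requires an argument. Within distance $1/(8H)$ of $[0,1]$, either $|X|\le1/4$ or $|\arg X|\le1/H$. In both cases, $X^H+e^{-H}$ has real part at least $e^{-H}/4$ and modulus at most 3.

Chebyshev interpolation of degree $n$ has error at most $4M\varrho^{-n}/(\varrho-1)$ for a function that is holomorphic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho$ (Trefethen, 2013, Theorem 8.2). Each of our functions therefore has a $2^{-b}$-approximation of degree polynomial in $\Pi$ and $b$, valid on its interval enlarged by $1/(2\Pi)$. By Cauchy's estimate, its Lipschitz constant there is polynomial in $\Pi$.

Substitute these approximations into (13), with $b$ a sufficiently large constant multiple of $H+\log\Pi$. We obtain a polynomial $\Phi(X_k,X_l,L_k,L_l,L_{kl})$ that is within $e^{-H}$ of (13) for all $k\ne l$. Since the depth of the composition is fixed, its degree and the bit lengths of its coefficients are polynomial.

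*Step 4: Summation.* Order the nodes topologically, and form an acyclic network whose nodes are ordered pairs $(u,v)$. If $u\ne v$, only the traveler at the earlier node advances by a link. If $u=v\ne s$, both advance. Paths from $(r,r)$ to $(s,s)$ correspond bijectively to ordered pairs $(k,l)$.

The first traveler to reach a common node waits there for the other. A shared link is therefore always traversed in a joint move. Hence $L_k$, $L_l$ and $L_{kl}$ are additive attributes on this network, while $X_k^iX_l^j$ is a product of link weights.

The truncated-series pass of Proposition 9 now sums each monomial of $\Phi$ in polynomial time. The terms with $k=l$ are summed in the same way on the original network and subtracted. To impose $a\in k$, subtract the corresponding sum in which the first traveler may not use $a$. All magnitudes are at most exponential in a polynomial, so polynomially many digits suffice.

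The equilibrium claim follows from Proposition 6(i). ∎

### 6.3. Models with hard loading problems

The *high-precision loading problem* asks for the probability that a given link is used, within $2^{-b}$, where $b$ is given in unary. It is the SUE problem with one O-D pair, unit demand and constant link costs.

We use three #P-hard counting problems: independent sets of a bipartite graph (Provan and Ball, 1983), 0–1 solutions of a knapsack inequality (see Dyer and Frieze, 1988), and linear extensions of a partial order of height two (Dittmer and Pak, 2020). Part (iii) below is a Gaussian counterpart of the hardness results of Hagstrom (1988) for discrete random durations.

**Proposition 11.** *On acyclic networks, high-precision loading is #P-hard for*

*(i) the C-logit model with $\gamma=2$ and $\beta=1$, even with unit link lengths;*

*(ii) the PCL model with link lengths given in binary;*

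*(iii) the probit model with independent normal link errors of variance 0 or 1.*

**Proof.** Take $\theta=1$.

(i) Let a bipartite graph have vertices $1,\dots,n$, with the left vertices numbered first. Build a chain of $n$ diamonds from $r$ to $s$. Each diamond has a "true" and a "false" branch of two unit links. Chain paths correspond to vectors $x\in\{0,1\}^n$.

For each edge $ij$ with $i<j$, add $h$ connectors from the midpoint of the true branch of $i$ to that of $j$. Each connector is a new chain of $j-i$ diamonds. A path uses at most one connector, every path has length $2n$, and each connector carries $2^{n-1}$ paths.

Put $a_{ij}=i-1+n-j$. A uniformly random path through a given connector for $ij$ overlaps chain path $x$ in length $x_i+x_j+2\,\mathrm{Bin}(a_{ij},\frac12)$. A uniformly random chain path overlaps it in length $2\,\mathrm{Bin}(n,\frac12)$. Hence

$$C_x=\frac{2^{n-1}}{(2n)^2}\big(2n^2+2n+hJ(x)\big),\qquad J(x)=\sum_{ij}\big[(x_i+x_j+a_{ij})^2+a_{ij}\big].$$

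Expanding gives $J(x)=J(0)+\sum_ib_ix_i+2\sum_{ij}x_ix_j$ with known integers $b_i\ge0$. The maximum $\bar J$ of $J$ is $O(n^4)$.

For an integer $z\ge1$, give the true branch of diamond $i$ the cost $b_i\ln z$, rounded to polynomially many digits, and give the false branch cost zero. Give the connector links a polynomially large cost. Since all $C_k\ge1$, the total weight of the connector paths can be made smaller than any prescribed $2^{-\mathrm{poly}(n)}$. Finally, add a direct link from $r$ to $s$ of cost zero. It has weight 1 and changes no $C_x$.

The probability of the direct link thus determines, to any polynomial number of digits,

$$\sum_{u,v=0}^{\bar J}\frac{N_{uv}\,z^{-u}}{2n^2+2n+hv},\qquad N_{uv}=\#\Big\{x:\sum_ib_ix_i=u,\ J(x)=v\Big\}.$$

Let $z$ and $h$ range over $1,\dots,\bar J+1$. The coefficient matrix is the Kronecker product of a Vandermonde matrix and a row-scaled Cauchy matrix. It is nonsingular and has polynomial bit size, so the integers $N_{uv}$ are recovered by solving and rounding. The number of independent sets is $\sum_uN_{u,u+J(0)}$.

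(ii) Let $\sum_ia_ix_i\le a_0$ be a knapsack inequality with positive integer data, and let $M$ be a large integer. Start with a link of length $M^2-n$ and cost zero. It is followed either by a reference link of length $n$ and cost $(a_0+\frac12)/M$, or by $n$ stages. Stage $i$ has two unit-length links, of costs $0$ and $a_i/M$.

All paths have length $M^2$. Thus $\mu_{kl}=d_{kl}/M^2$, where $d_{kl}\le n$ is the length of $k$ outside $l$. Put $\eta=(n+\sum_{i=0}^na_i)/M$. Each nest has weight $\mu_{kl}(1+O(\eta))$, and the $d_{kl}$ sum over all nests to $n2^n+n4^{n-1}$.

In the nest formed by the reference path and path $x$, the reference path has conditional probability within $e^{-M/(2n)}=O(\eta)$ of the indicator of $\sum_ia_ix_i>a_0$. Its total probability is therefore

$$\frac{\#\{x:\sum_ia_ix_i>a_0\}}{2^n+4^{n-1}}+O(\eta).$$

An integer $M$ of polynomial bit length makes the count recoverable.

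(iii) Take a partial order of height two on $n$ elements. Create a link $r\to i$ for each minimal element $i$ and a link $j\to s$ for each other element $j$, with independent standard normal errors $\xi_i$ and $\xi_j$. Add an error-free link $i\to j$ whenever $i\prec j$. All these links have mean cost 1. Add an error-free direct link of cost 3.

Almost surely, the direct link is perceived as cheapest exactly when $-\xi_i<\xi_j$ for all $i\prec j$. The $n$ variables $-\xi_i$ and $\xi_j$ are independent and identically distributed. The probability of this event is therefore the number of linear extensions divided by $n!$. ∎

## 7. Concluding Remarks

Over all paths of fixed acyclic subnetworks, the CNL SUE model needs no working path set. A logarithmic number of Dial passes reproduces every path probability, and monotone congestion does not magnify the total flow error. For a fixed nesting coefficient and standard polynomial link costs, the equilibrium is computable in polynomial time. An exact Markovian loading can require exponentially many states, so allowing a controlled error is essential for schemes of this kind. The classification in Table 1 also shows that a closed-form probability does not settle tractability: the C-logit model becomes #P-hard when its overlap exponent changes from one to two.

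These results are theoretical, and no computational experiments are reported. The CNL loading is performed per O-D pair, so a very small working set may still be cheaper, although it defines a different equilibrium. The PCL algorithm and the ellipsoid method establish polynomial complexity and are not intended as practical procedures. The set of all simple paths of a cyclic network is not covered. Finally, the Barzilai-Borwein step size can be tried in iteration (11), but the convergence proof given here applies only to the constant step size. Testing that combination on the Winnipeg and Chicago Sketch networks is a natural next step.
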